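\documentclass[11pt,a4paper]{article}

\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Potential Theorem for\\
Priority-Based Singleton Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a priority-based congestion game, each resource ranks the players with ties, and delays a player according to the numbers of its users ranked above her and level with her. Takazawa (2024) introduced this model and proved that, when the delay functions are non-player-specific and satisfy three monotonicity conditions, every singleton game has a generalized ordinal potential, and hence a pure Nash equilibrium. The proof constructs a lexicographic potential from sorted pairs of delays and priorities. In this paper, we give a short proof of the same theorem, which excludes a cycle of better responses by inspecting a single resource. The argument also covers generalized correlated two-sided markets with ties and, with respect to lazy better responses, matroid games. We further show by a four-player example that, contrary to another statement in Takazawa's paper, a pure Nash equilibrium may fail to exist if the delay functions are player-specific and the priorities are inconsistent.
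\end{abstract}

\section{Introduction}

A basic question about a noncooperative game is whether selfish improvements lead to a pure Nash equilibrium. For \emph{congestion games}, in which the players choose resources and are delayed by one another, Rosenthal \cite{Ros73} answered this question affirmatively by means of a \emph{potential function}.

Several later models let the resources discriminate among their users. In the \emph{congestion games with priorities} of Ackermann, Goldberg, Mirrokni, R\"oglin, and V\"ocking \cite{AGMRV08}, a resource serves its top-ranked users and imposes an infinite delay on the rest. In the model of Bil\`o and Vinci \cite{BV23}, all users receive finite, affine delays, and the ranking is common to all resources. Takazawa \cite{Tak24} introduced \emph{priority-based congestion games}, which contain both models. The central theorem on these games \cite[Theorem 4.4]{Tak24} states that a singleton game with monotone, non-player-specific delays is a potential game, in the generalized ordinal sense, even if the rankings have ties and differ among the resources.

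The proof in \cite{Tak24} extends that of Ackermann et al.\ \cite{AGMRV08}. Each resource produces a list of pairs, each consisting of a priority and a delay evaluated at a hypothetical load. These lists are shown to be sorted and are merged into one sequence. One then determines which pairs a better response alters, both on the old resource and on the new one, and concludes that the sequence decreases lexicographically. For other uses of lexicographic potentials, see \cite{HKM09,SS26}.

The contribution of this paper is a proof of the same theorem which needs none of this construction. Suppose that better responses form a cycle, and look at its cheapest arrival at a resource. We show that some player leaves that resource while paying no more than the delay of this arrival. She improves by leaving, so her own arrival is cheaper still, a contradiction.

The closest earlier argument that we know is due to Ravindran Vijayalakshmi, Schr\"oder, and Tamir \cite[Theorem 2.7]{RST19}. For unit-weight jobs with linear delays and priority lists \emph{without ties}, they exclude a cycle of best responses by showing that a most prioritized player attaining the lowest cost on the cycle never moves again. We take from them the choice of the lowest cost and the best priority. With ties, however, such a player may well move again, because a newcomer of the same priority can raise her delay. We therefore follow a priority class instead of a player, and catch the class at the moment when its size drops to the minimum. Looking at an extreme load along an improvement path is itself an old device, used by Milchtaich \cite{Mil96} for games with two resources.

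Table \ref{TAB} lists the statements of \cite{Tak24} on inconsistent priorities and their treatment here. The separate results of \cite{Tak24} on consistent priorities are not our subject.

\begin{table}[ht]
\centering
\caption{Statements on inconsistent priorities. ``NPS'' and ``PS'' mean non-player-specific and player-specific delays. All delays satisfy the monotonicity conditions of Section \ref{SECmodel} or \ref{SECmarket}.}
\label{TAB}
\small
\begin{tabular}{lll}
\toprule
\textbf{Model} & \textbf{In \cite{Tak24}} & \textbf{In this paper} \\ \midrule
NPS singleton game & Theorem 4.4 & Potential (Theorem \ref{THMmain}) \\
Two-sided singleton market & Theorem 5.3 & Potential (Theorem \ref{THMmarket}) \\
NPS matroid game, matroid market & Theorems 6.3, 6.5 & Potential for lazy responses (Theorem \ref{THMmatroid}) \\
PS singleton and matroid games & Theorems 4.5, 6.4 & Counterexample (Proposition \ref{PROPps}) \\
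\bottomrule
\end{tabular}
\end{table}

Section \ref{SECpre} fixes the model and the notion of a potential. Section \ref{SECsingleton} contains the new proof, followed by the counterexample. Sections \ref{SECmarket} and \ref{SECbeyond} carry the proof over to two-sided markets and to matroid games.

\section{Preliminaries}
\label{SECpre}

We write $\ZZ_+$, $\ZZ_{++}$, and $\RR_+$ for the sets of nonnegative integers, positive integers, and nonnegative reals, respectively.

\subsection{Priority-Based Congestion Games}
\label{SECmodel}

We use the model and notation of \cite{Tak24}. A \emph{priority-based congestion game}
$$
(N,E,(\mathcal{S}_i)_{i\in N},(p_e)_{e\in E},(d_e)_{e\in E})
$$
has a finite set $N$ of players and a finite set $E$ of resources. Player $i$ picks a strategy $S_i$ from a nonempty family $\mathcal{S}_i\subseteq 2^E$. In a \emph{singleton game}, each strategy contains exactly one resource. Resource $e$ ranks the players by $p_e\colon N\to\ZZ_{++}$, where a smaller value means a better priority. Ties are allowed, and the priorities may be \emph{inconsistent}, i.e., $p_e$ may depend on $e$.

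For a strategy profile $S=(S_i)_{i\in N}$, put
$$
n_e^{<q}(S)=|\{i\in N\colon e\in S_i,\ p_e(i)<q\}|,\qquad
n_e^{q}(S)=|\{i\in N\colon e\in S_i,\ p_e(i)=q\}|.
$$
A resource $e\in S_i$ imposes on $i$ the delay
$$
d_e\left(n_e^{<p_e(i)}(S),\,n_e^{p_e(i)}(S)\right),
$$
and the \emph{cost} of $i$ is the sum of these delays over $e\in S_i$. Each delay function $d_e\colon\ZZ_+\times\ZZ_{++}\to\RR_+\cup\{+\infty\}$ is required to satisfy
\begin{alignat}{2}
d_e(x,y)&\le d_e(x',y) &\qquad&(x<x'), \label{EQx}\\
d_e(x,y)&\le d_e(x,y') &&(y<y'), \label{EQy}\\
d_e(x,y+1)&\le d_e(x+y,1) &&(x,y\in\ZZ_+). \label{EQtie}
\end{alignat}
These are the conditions (8)--(10) of \cite{Tak24}, with $y$ shifted by one in the last. We admit the value $+\infty$ so as to include the model of \cite{AGMRV08}, where $d_e(x,y)=+\infty$ for $x\ge1$.

A \emph{better response} is a change of one player's strategy which strictly lowers her cost. A profile admitting no better response is a \emph{pure Nash equilibrium}.

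\subsection{Potential Functions}

We call a game a \emph{potential game} if some function on its strategy profiles strictly decreases under every better response. Such a function is known as a \emph{generalized ordinal potential} \cite{MS96}, and any profile minimizing it is a pure Nash equilibrium. This is the meaning of the term in \cite[Theorem 4.4]{Tak24}; see the remark after Theorem 2.7 there. As there are finitely many profiles, it is immaterial whether the values are numbers or lexicographically ordered sequences.

The following observation is standard.

\begin{lemma}[see \cite{Mil96,MS96}]
\label{LEMacyclic}
If a set of moves between strategy profiles contains no cycle, then some integer-valued function $\Phi$ strictly decreases under each of these moves.
\end{lemma}

\begin{proof}
Let $\Phi(S)$ count the profiles reachable from $S$ by these moves, including $S$. If a move leads from $S$ to $S'$, then every profile reachable from $S'$ is reachable from $S$, while $S$ is not reachable from $S'$. Hence $\Phi(S')<\Phi(S)$.
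\end{proof}

\section{Priority-Based Singleton Congestion Games}
\label{SECsingleton}

\subsection{Non-Player-Specific Delays}

We now give the new proof of the main theorem.

\begin{theorem}[{\cite[Theorem 4.4]{Tak24}}]
\label{THMmain}
Every priority-based singleton congestion game whose delay functions satisfy \eqref{EQx}--\eqref{EQtie} is a potential game, whether or not its priorities are consistent. In particular, it has a pure Nash equilibrium.
\end{theorem}

\begin{proof}
By Lemma \ref{LEMacyclic}, it suffices to exclude a cycle of better responses. Suppose that one exists. In each step, one player leaves one resource and enters another. Call her delay on the former before the step the \emph{departure delay}, and her delay on the latter after the step the \emph{arrival delay}. Then
\begin{equation}
\label{EQstep}
\text{in each step, the arrival delay is smaller than the departure delay.}
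\end{equation}
Choose a step with the smallest arrival delay $\delta$. Say that it starts from the profile $S$, and that player $j$ enters resource $e$.

Let $q$ be the minimum of $p_e(i)$ over the players $i$ who enter or leave $e$ during the cycle. Along the cycle, $n_e^{<q}$ then has a constant value $x$, whereas $n_e^q$ is not constant. Let $y$ be the minimum value of $n_e^q$. Since the cycle is closed and $n_e^q$ changes by at most one at a time, some step lowers $n_e^q$ from $y+1$ to $y$. The departure delay of that step is $d_e(x,y+1)$.

We compare this value with $\delta$. If $p_e(j)=q$, then \eqref{EQy} gives
$$
\delta=d_e(x,\,n_e^q(S)+1)\ge d_e(x,y+1).
$$
Otherwise $p_e(j)>q$, so $j$ finds at least $x+y$ more prioritized players on $e$, and \eqref{EQx}--\eqref{EQtie} give
$$
\delta\ge d_e(x+y,1)\ge d_e(x,y+1).
$$
Thus some step has departure delay at most $\delta$. By \eqref{EQstep}, its arrival delay is smaller than $\delta$, contradicting the choice of $\delta$.
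\end{proof}

\begin{remark}
An exact potential, whose change always equals the change in the moving player's cost, need not exist. Take two players and two resources with $d_e(x,y)=x$, and let both resources prefer player 1. Starting with both players on one resource, let player 2 switch, then player 1, then player 2, then player 1. The profile returns to the start, but the movers' cost changes are $-1,0,-1,0$.
\end{remark}

\subsection{Player-Specific Delays}

In a \emph{player-specific} game, the delay of player $i$ on resource $e$ is given by her own function $d_{i,e}$ satisfying \eqref{EQx}--\eqref{EQtie}. The proof above compares the delays of two players on one resource, and so it does not apply. Theorems 4.5 and 6.4 of \cite{Tak24} assert that singleton and matroid games of this kind still have a pure Nash equilibrium. The following example shows that this is not the case.

\begin{proposition}
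\label{PROPps}
There is a priority-based player-specific singleton congestion game with inconsistent priorities, four players, and two resources which has no pure Nash equilibrium.
\end{proposition}

\begin{proof}
Each player chooses either $e$ or $f$, with the following priorities and delays.
$$
\begin{array}{c|cccc}
i & 1 & 2 & 3 & 4\\ \hline
p_e(i) & 1 & 2 & 2 & 3\\
p_f(i) & 2 & 3 & 3 & 1\\
d_{i,e}(x,y) & 1 & 2x & 2x & 2x\\
d_{i,f}(x,y) & 2x & 1 & 1 & 3
\end{array}
$$
Each delay is nondecreasing in $x$ and independent of $y$, and hence satisfies \eqref{EQx}--\eqref{EQtie}. In an equilibrium, players 2 and 3 must both use the resource which player 1 does not use, and player 1 must use the resource which player 4 does not use.

If player 1 uses $e$, then players 2, 3, and 4 use $f$, and player 4 lowers her cost from $3$ to $2$ by moving to $e$. If player 1 uses $f$, then players 2, 3, and 4 use $e$, and player 4 lowers her cost from $4$ to $3$ by moving to $f$.
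\end{proof}

\begin{remark}
The algorithm in \cite{Tak24} inserts the players one at a time, and relies on the invariant that no placed player wishes to move. This invariant can fail in its Case B2. In the example, inserting players 2, 3, and 4 places them on $e$, $e$, and $f$. Player 1 then enters $e$, and both 2 and 3 are removed, after which player 4 prefers $e$.
\end{remark}

\section{Generalized Correlated Two-Sided Markets with Ties}
\label{SECmarket}

In a \emph{generalized correlated two-sided market with ties} \cite{Tak24}, resource $e$ ranks the players by numbers $c_{i,e}\in\RR_+$, which also enter the delays. Define $n_e^{<q}$ and $n_e^q$ as before, with $c_{i,e}$ in place of $p_e(i)$. A resource $e\in S_i$ imposes on $i$ the delay
$$
d_e\left(c_{i,e},\,n_e^{<c_{i,e}}(S),\,n_e^{c_{i,e}}(S)\right).
$$
Here $d_e(c,x,y)\in\RR_+\cup\{+\infty\}$ is required to be nondecreasing in $c$ and, for each fixed $c$, to satisfy \eqref{EQx}--\eqref{EQtie}. Priority-based congestion games are the case where $d_e$ does not depend on $c$.

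\begin{theorem}[{\cite[Theorem 5.3]{Tak24}}]
\label{THMmarket}
Every generalized correlated two-sided singleton market with ties is a potential game, and thus has a pure Nash equilibrium.
\end{theorem}

\begin{proof}
Given a cycle of better responses, choose $\delta$, $S$, $j$, $e$, $q$, $x$, and $y$ as in the proof of Theorem \ref{THMmain}, with $c_{i,e}$ in place of $p_e(i)$. A step lowering $n_e^q$ from $y+1$ to $y$ has departure delay $d_e(q,x,y+1)$. If $c_{j,e}=q$, then
$$
\delta=d_e(q,x,n_e^q(S)+1)\ge d_e(q,x,y+1).
$$
If $c_{j,e}>q$, then
$$
\delta\ge d_e(c_{j,e},x+y,1)\ge d_e(q,x+y,1)\ge d_e(q,x,y+1).
$$
By \eqref{EQstep}, that step has arrival delay smaller than $\delta$, a contradiction. Lemma \ref{LEMacyclic} completes the proof.
\end{proof}

\section{Extension to Matroid Games}
\label{SECbeyond}

In a \emph{matroid game} or \emph{matroid market}, each $\mathcal{S}_i$ is the family of bases of a matroid on $E$. An \emph{exchange} replaces one resource in a player's strategy by another so that the result is again a strategy. Following Ackermann et al.\ \cite{AGMRV08}, a better response is \emph{lazy} if it can be carried out as a sequence of exchanges, each of which strictly lowers the player's cost. We use the following classical property of matroids.

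\begin{lemma}[\cite{Bru69}; see {\cite[Corollary 39.12a]{Sch03}}]
\label{LEMbrualdi}
For any two bases $B$ and $B'$ of a matroid, there is a bijection $\sigma\colon B\setminus B'\to B'\setminus B$ such that $(B\setminus\{e\})\cup\{\sigma(e)\}$ is a base for every $e\in B\setminus B'$.
\end{lemma}

\begin{theorem}[{cf.\ \cite[Theorems 6.3 and 6.5]{Tak24}}]
\label{THMmatroid}
Every priority-based matroid congestion game with non-player-specific delays, and more generally every generalized correlated two-sided matroid market with ties, admits a function which strictly decreases under every lazy better response. Moreover, it has a pure Nash equilibrium.
\end{theorem}

\begin{proof}
Call an exchange \emph{improving} if its arrival delay is smaller than its departure delay. The proofs of Theorems \ref{THMmain} and \ref{THMmarket} use only two facts about a step: one player leaves one resource and enters another, and \eqref{EQstep} holds. They therefore show that improving exchanges form no cycle. Let $\Phi$ be the function given by Lemma \ref{LEMacyclic} for these moves. An exchange does not affect the mover's delays on the resources she keeps, so an exchange lowering her cost is improving. Hence $\Phi$ strictly decreases under every lazy better response.

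Let $S$ minimize $\Phi$, so that $S$ admits no improving exchange. Fix a player $i$, and let $w_e$ be the delay which $e$ imposes on $i$ if she uses it while the others play as in $S$. For $S_i'\in\mathcal{S}_i$, apply Lemma \ref{LEMbrualdi} to $B=S_i$ and $B'=S_i'$. Then $w_e\le w_{\sigma(e)}$ for every $e\in S_i\setminus S_i'$, and thus $\sum_{e\in S_i}w_e\le\sum_{e\in S_i'}w_e$. Therefore $S$ is a pure Nash equilibrium.
\end{proof}

\begin{remark}
The matroid theorems of \cite{Tak24} say ``potential game'' without qualification. They have to be read with respect to lazy better responses, as in \cite{AGMRV08}, because arbitrary better responses can cycle. Let two players each choose one resource from $\{a,a'\}$ and one from $\{b,b'\}$, with all delays equal to $d_e(x,y)=x$. Let $a$ and $a'$ prefer player 1, and let $b$ and $b'$ prefer player 2. Starting from $(\{a,b\},\{a,b'\})$, let players $2,1,2,1$ in turn replace both of their resources. Each move lowers the mover's cost from $1$ to $0$, and the fourth restores the initial profile.
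\end{remark}

\section{Conclusion}

We have reproved Takazawa's potential theorem for singleton games by comparing one arrival with one departure on a single resource. The same comparison handles generalized correlated two-sided markets, and lazy better responses in matroid games. Unlike the potential in \cite{Tak24}, ours is defined through reachability and not by a formula in the delays. Neither proof gives a polynomial bound on the number of better responses.

In view of Proposition \ref{PROPps}, it would be interesting to know which further conditions on player-specific delays guarantee a pure Nash equilibrium under inconsistent priorities.

\end{document}
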